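\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Hessian/Jacobian-Free Bilevel Optimization\\ without the PL Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast first-order methods for bilevel optimization usually need a strongly convex or
Polyak--{\L}ojasiewicz (PL) lower level. Huang (2024) gave a gradient complexity of $O(\epsilon^{-1})$
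when the lower level is PL and has a nondegenerate Hessian at its minimizer. We show that this rate
holds without the PL condition. The lower level may have several nondegenerate global minimizers and
arbitrary other critical points, and the hyper-objective may be discontinuous. From a feasible start,
our Hessian/Jacobian-free method finds an $\epsilon$-stationary (Fritz John) solution with
$O(k\epsilon^{-1}+m\epsilon^{-1/2})$ first-order queries. Here $k$ is the number of lower-level basins
that are nearly optimal at the same time, and $m$ is the number of starting points needed for a global
search. Global search, which can be exponentially expensive, therefore enters only a lower-order term.
For $5\le k\le m$ we prove a matching lower bound against all randomized algorithms. Under the PL
condition we have $k=m=1$, our guarantee is for the usual gradient mapping, and its leading term is
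$O(\kappa^{7/2}\epsilon^{-1})$, where $\kappa$ is the condition number.
\end{abstract}

\section{Introduction}
Bilevel optimization describes a leader who acts in anticipation of a follower's best response. It
appears in hyper-parameter learning, meta learning and principal--agent problems
\cite{ghadimi,mirrlees}. We study
\begin{align}
 &\min_{x\in\R^d,\ y\in S(x)}\ \Phi(x,y):=f(x,y)+\phi(x) &&\text{(Upper-Level)}\label{eq:P}\\
 &\ \text{s.t.}\quad S(x)=\arg\min_{y\in\R^p}g(x,y), &&\text{(Lower-Level)}\nonumber
\end{align}
where $f$ and $g$ are smooth and possibly nonconvex, and $\phi$ is a known proper closed convex
function. One \emph{query} returns $f$, $g$, $\nabla f$ and $\nabla g$ at one point. As in
\cite{huang24}, the accuracy $\epsilon$ bounds a \emph{squared} gradient norm.

\begin{table}[t]
\centering\small
\caption{Query complexity for an $\epsilon$-stationary solution (leading terms). \textbf{SC} means
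strongly convex. \textbf{ND} means a nondegenerate Hessian at the global minimizers. \textbf{Jumps}
marks the results that allow a discontinuous hyper-objective; these use Definition~\ref{def:stat}. The
exponent $8$ is read off from the step-size conditions in \cite[Theorem 4.4]{huang24}. The last two
rows treat $\kappa$ as a constant.}\label{tab}
\smallskip
\begin{tabular}{l|c|c|c}
\hline
\textbf{Reference} & $g(x,\cdot)$ & \textbf{Jumps} & \textbf{Complexity}\\ \hline
F$^2$BA, accelerated inner loop \cite{cmz,cjz} & SC & & $\tilde O(\kappa^{7/2}\epsilon^{-1})$\\
Surrogate tracking \cite{ying} & SC & & $O(\kappa^{4}\epsilon^{-1})$\\
F$^2$BA, AF$^2$BA \cite{cxz,shi} & PL, also after penalization & & $\tilde O(\kappa^{4}\epsilon^{-1})$\\
HJFBiO \cite{huang24} & PL and ND & & $O(\kappa^{8}\epsilon^{-1})$\\ \hline
Theorem~\ref{th:uni} & PL and ND & & $O(\kappa^{7/2}\epsilon^{-1})$\\
Theorem~\ref{th:multi} & ND, $m$ seeds & $\surd$ & $O(k\epsilon^{-1}+m\epsilon^{-1/2})$\\
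Theorem~\ref{th:low} & ND, $m$ seeds & $\surd$ & $\Omega(k\epsilon^{-1}+m\epsilon^{-1/2})$\\ \hline
\end{tabular}
\end{table}

When $g(x,\cdot)$ is strongly convex, $S(x)=\{y^*(x)\}$ and the hyper-objective $F(x)=f(x,y^*(x))$ is
smooth. Its gradient is $\bar\nabla f(x,y^*(x))$, where
\begin{equation}\label{eq:hg}
 \bar\nabla f(x,y)=\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)\big[\nabla^2_{yy}g(x,y)\big]^{-1}\nabla_yf(x,y).
\end{equation}
In this case $\tilde O(\kappa^{7/2}\epsilon^{-1})$ queries suffice \cite{cmz,cjz}. Rates of order
$\epsilon^{-1}$ are also known under PL-type conditions \cite{huang23,cxz,shi}. In particular, the main
theorem of Huang \cite{huang24} gives $O(\epsilon^{-1})$ for Problem~\eqref{eq:P} when $g(x,\cdot)$ is
PL and nondegenerate at its minimizer.

Those two conditions leave $g(x,\cdot)$ with a single critical point, and so do the hypotheses of the
multimodal theorem in \cite{huang24} (see Appendix~\ref{app:rel}). Once there are several basins, a
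small change of $x$ can make the follower jump to a distant one. Following a local minimizer may then
leave the feasible set, while a global search at every iteration multiplies the complexity by the cost
of that search. This leads to the following question.
\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{Does the rate $O(\epsilon^{-1})$ survive without the PL
condition, and how much global search does it require?}}}
\end{center}
We answer both parts. Our contributions are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item[(i)] We design a Hessian/Jacobian-free basin-tracking method, BTBiO. It searches globally only
$O(\epsilon^{-1/2})$ times. Between searches it follows only the basins that could overtake the
current one, and it keeps the current basin \emph{exactly} globally optimal.
\item[(ii)] We prove that BTBiO needs $O(k\epsilon^{-1}+m\epsilon^{-1/2})$ queries, with no PL
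condition and no constraint qualification. Under the hypotheses of \cite{huang24} it bounds the same
gradient mapping as that paper and lowers the factor $\kappa^8$ to $\kappa^{7/2}$.
\item[(iii)] We prove that neither term can be improved, even with randomization.
\end{itemize}
Appendix~\ref{app:rel} discusses the closest work and the origin of the techniques we use.

\subsection*{Notations}
$\|\cdot\|$ is the Euclidean or spectral norm, and $B(z,s)$ is the closed ball with center $z$ and
radius $s$. We write $G(x)=\min_yg(x,y)$. A pair $(x,y)$ is \emph{feasible} if $x\in\dom\phi$ and
$y\in S(x)$. The proximal step and the gradient mapping are
\[
 \mathbb P^\gamma_\phi(x,D)=\arg\min_{x'}\Big\{\langle D,x'\rangle+\tfrac1{2\gamma}\|x'-x\|^2+\phi(x')\Big\},
 \qquad \mathcal G_\phi(x,D,\gamma)=\tfrac1\gamma\big(x-\mathbb P^\gamma_\phi(x,D)\big).
\]

\section{Preliminaries}
This section gives the assumptions, the stationarity criterion and two basic lemmas. All proofs are in
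Appendix~\ref{app:proofs}.

\subsection{Assumptions}
\begin{assumption}\label{a:nd}
For every $x$, the set $S(x)$ is nonempty, and $\nabla^2_{yy}g(x,y)\succeq\mu I$ for all $y\in S(x)$.
\end{assumption}
\begin{assumption}\label{a:sm}
$\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $\|\nabla_yf\|\le C$.
\end{assumption}
\begin{assumption}\label{a:hess}
$\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ exist and are $\rho$-Lipschitz.
\end{assumption}
The constants $\mu,L,C,\rho$ are positive. Throughout the paper,
\begin{equation}\label{eq:const}
 \kappa=\frac L\mu,\quad a=\frac{\mu}{12\rho},\quad r_0=\frac a{20\kappa},\quad V=\frac{2C}\mu,\quad
 \Lambda=L+\rho V,\quad M=\kappa^2\Lambda,\quad \gamma=\frac1{96M}.
\end{equation}
We also fix a radius $r\in(0,r_0]$, by default $r=r_0$, and put $\theta=10\kappa Lr^2$. When we quote
a power of $\kappa$, we treat $L,C,\rho$ as constants, so that $M=O(\kappa^3)$ and $1/r_0=O(\kappa^2)$.

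\begin{assumption}[Feasible start]\label{a:start}
We are given $x_1\in\dom\phi$ and a point $y_1$ within distance $a/2$ of some $y_1^*\in S(x_1)$.
Moreover, $\Phi(x_1,y_1^*)-\Phi(x,y)\le\Delta$ for all feasible $(x,y)$.
\end{assumption}
\begin{assumption}[Seeds]\label{a:seed}
Given $\bar x$ and a point $y$ within distance $a/2$ of $S(\bar x)$, we can list, without queries, a set
$Z(\bar x,y)$ of at most $m$ points such that every point of $\bigcup_{x\in B(\bar x,r)}S(x)$ is within
distance $a$ of $Z(\bar x,y)$.
\end{assumption}

Up to constant factors, Assumptions~\ref{a:nd}--\ref{a:hess} are Assumptions 2.2--2.4 of
\cite{huang24}. The starting point and the seeds replace its PL condition
\begin{equation}\label{eq:PL}
 \|\nabla_yg(x,y)\|^2\ge2\mu\big(g(x,y)-G(x)\big)\qquad\text{for all }x,y,
\end{equation}
which supplies both, with $m=1$ (Lemma~\ref{l:pl}). Assumption~\ref{a:seed} only says where to look for
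minimizers. For instance, if all sets $S(x)$ lie in $B(0,R_y)$, then an $a$-net of that ball satisfies
it with $m\le(1+2R_y/a)^p$.

\begin{definition}[Number of competing basins]\label{def:k}
Let $N(\bar x)=\{w: g(x,w)\le G(x)+\theta\text{ for some }x\in B(\bar x,r)\}$. We denote by
$k\le\infty$ an upper bound, valid for all $\bar x\in\dom\phi$, on the size of any subset of
$N(\bar x)$ whose pairwise distances exceed $a$.
\end{definition}
Our algorithm does not need to know $k$.

Without \eqref{eq:PL}, a small hyper-gradient may not exist. For example, let $\phi=0$ and
\[
 f(x,y)=\tfrac12x^2+(1+\sin x)\cos y,\qquad g(x,y)=\sin^2y-\sin x\cos y+\varpi(y),
\]
where $\varpi\ge0$ is smooth, has bounded derivatives and vanishes exactly on $[-1,4]$. The feasible
pairs are $(x,0)$ with $\sin x\ge0$ and $(x,\pi)$ with $\sin x\le0$. At all of them
$\nabla^2_{yy}g\ge2$, and the hyper-gradient $x\pm\cos x$ has absolute value at least $1$. At the
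solution $(0,\pi)$, descent is blocked by the competing minimizer $y=0$.

The classical remedy is to attach a multiplier to the constraint $g(x,y)\le g(x,w)$ for each competing
minimizer $w$ \cite{mirrlees,hk}. We use a finite-accuracy form of the resulting Fritz John condition.

\begin{definition}\label{def:stat}
A feasible pair $(x,y)$ is \emph{$\epsilon$-stationary} if there are $n\ge0$ points $w_1,\dots,w_n$ with
$\|w_j-y\|\ge a$, and weights $\alpha_0>0$, $\alpha_1,\dots,\alpha_n\ge0$ with sum $1$, such that
\begin{gather}
 \|\mathcal G_{\alpha_0\phi}(x,D,\gamma)\|^2+\frac1\gamma\sum_{j=1}^n\alpha_j\big(g(x,w_j)-G(x)\big)\le\epsilon,
 \label{eq:stat}\\
 \text{where}\quad D=\alpha_0\bar\nabla f(x,y)+\sum_{j=1}^n\alpha_j\big(\nabla_xg(x,y)-\nabla_xg(x,w_j)\big).\nonumber
\end{gather}
\end{definition}
The sum in \eqref{eq:stat} measures complementary slackness. The separation $\|w_j-y\|\ge a$ excludes
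the vacuous choice $w_j=y$. For $n=0$, \eqref{eq:stat} is the gradient-mapping criterion of
\cite{huang24}. In the example, $(0,\pi)$ is $0$-stationary with $w_1=0$ and
$(\alpha_0,\alpha_1)=(\frac23,\frac13)$.

\subsection{Useful Lemmas}
Assumptions~\ref{a:nd}--\ref{a:hess} are in force from now on.

\begin{lemma}\label{l:branch}
Let $X=B(\bar x,r)$, $x^\circ\in X$ and $y^\circ\in S(x^\circ)$. For every $x\in X$, the function
$g(x,\cdot)$ is $\frac\mu2$-strongly convex on $B(y^\circ,5a)$ and has exactly one critical point $Y(x)$
there. Moreover:
\begin{itemize}
\item[(a)] $Y$ is $2\kappa$-Lipschitz, $\|Y(x)-Y(\bar x)\|\le a/10$ and $\|Y(x)-y^\circ\|\le a/5$.
\item[(b)] $v_Y(x)=[\nabla^2_{yy}g(x,Y(x))]^{-1}\nabla_yf(x,Y(x))$ has norm at most $V$ and is
$(6\kappa\Lambda/\mu)$-Lipschitz.
\item[(c)] The gradient of $x\mapsto f(x,Y(x))$ is $\bar\nabla f(x,Y(x))$, and it is $9M$-Lipschitz.
\end{itemize}
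\end{lemma}
We call $Y$ the \emph{branch} through $(x^\circ,y^\circ)$. It need not be globally optimal away from
$x^\circ$.

\begin{lemma}\label{l:pl}
If $S$ is single-valued and continuous, then Assumption~\ref{a:seed} holds with $Z(\bar x,y)=\{y\}$.
This is the case under \eqref{eq:PL}. Under \eqref{eq:PL} one can also take $k=1$, and gradient descent
from any $y_0$ finds a point $y_1$ as in Assumption~\ref{a:start} within
$O\big(\kappa\log(2+\frac{g(x_1,y_0)-G(x_1)}{\mu a^2})\big)$ queries.
\end{lemma}

\section{Hessian/Jacobian-Free Basin-Tracking Method}
BTBiO works in epochs, and during an epoch $x$ stays in a ball of radius $r$. At the start of an epoch,
a search whose accuracy does not depend on $\epsilon$ selects the basins that matter in this ball. The
method then takes short steps that lower the objective and keep these basins above the current one. We
set
\begin{equation}\label{eq:par}
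 \sigma=\gamma\sqrt\epsilon,\quad \eta=\frac{\gamma\epsilon}3=32M\sigma^2,\quad \delta=\frac\sigma V,\quad
 K=\Big\lfloor\frac r\sigma\Big\rfloor,\quad n_1=\Big\lceil\log_2\frac{2a}\sigma\Big\rceil,\quad
 n_2=\Big\lceil\log_2\frac{2a}r\Big\rceil,
\end{equation}
and we assume that $\epsilon$ is small enough for $\sigma\le r$.

\paragraph{Inner solver.}
For a function $h$, a ball $\cB$ and $u\in\cB$, let $\cA(h,\cB,u)$ be the iterate $u_i$ with
$i=\lceil6\sqrt\kappa\rceil$ of the accelerated method \cite{at,tseng}
\begin{equation}\label{eq:agd}
 z_{i+1}=\operatorname{Proj}_{\cB}\Big(z_i-\frac{\nabla h((1-t_i)u_i+t_iz_i)}{Lt_i}\Big),\qquad
 u_{i+1}=(1-t_i)u_i+t_iz_{i+1},
\end{equation}
where $u_0=z_0=u$ and $t_i=2/(i+2)$. We write $\cA^n$ for $n$ successive calls, each started from the
previous output. The output lies in $\cB$ whether or not $h$ is convex.

\paragraph{Hyper-gradient.}
We approximate $v_Y(x)$ by minimizing over $B(0,V)$ the function
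\[
 Q_{x,y}(v)=\frac{g(x,y+\delta v)-\delta\langle\nabla_yg(x,y),v\rangle}{\delta^2}-\langle\nabla_yf(x,y),v\rangle,
\]
whose gradient needs only first-order queries. The hyper-gradient is then estimated by
\[
 \widetilde\nabla f(x,y,v)=\nabla_xf(x,y)-\frac{\nabla_xg(x,y+\delta v)-\nabla_xg(x,y)}\delta .
\]

\paragraph{Outer step.}
Given competing points $w_1,\dots,w_n$, we use the convex models
\begin{equation}\label{eq:models}
\begin{aligned}
 \psi_0(s)&=\langle\widetilde\nabla f(x,y,v),s\rangle+\phi(x+s)-\phi(x),\\
 \psi_j(s)&=g(x,y)-g(x,w_j)+\langle\nabla_xg(x,y)-\nabla_xg(x,w_j),s\rangle,\qquad1\le j\le n.
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{Basin-Tracking Bilevel Optimization (BTBiO)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $(x,y)=(x_1,y_1)$ and the parameters \eqref{eq:const}, \eqref{eq:par}.
\LOOP
\STATE Set $\bar x=x$, $X=B(\bar x,r)$ and $\cB_0=B(y,a)$. Update
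 $y\leftarrow\cA^{n_1}(g(\bar x,\cdot),\cB_0,y)$.\label{ln:inc}
\STATE Compute $Z'=\{\cA^{n_2}(g(\bar x,\cdot),B(z,2a),z):z\in Z(\bar x,y)\}$. For $w\in Z'$ let
 $l_w(x')=g(\bar x,w)+\langle\nabla_xg(\bar x,w),x'-\bar x\rangle$.
\STATE Keep those $w\in Z'$ with $\|w-y\|>4a$ and
 $\min_{x'\in X}\max_{w'\in Z'}\big(l_w(x')-l_{w'}(x')\big)\le\theta/2$.\label{ln:test}
\STATE Among them, choose a maximal subset $c_1,\dots,c_n$ whose pairwise distances exceed $a$.
\STATE Set $\cB_j=B(c_j,2a)$ and $w_j=\cA^{n_1}(g(\bar x,\cdot),\cB_j,c_j)$ for $1\le j\le n$. Set
 $v=\cA^{n_1}(Q_{x,y},B(0,V),0)$.
\FOR{$K$ iterations}
\STATE Let $s$ minimize $\max_{0\le j\le n}\psi_j(s)$ over $\|s\|\le\sigma$.\label{ln:step}
\STATE If the minimum exceeds $-2\eta$, stop and \textbf{output} $(x,y)$.
\STATE Update $x\leftarrow x+s$, then $y\leftarrow\cA(g(x,\cdot),\cB_0,y)$ and
 $w_j\leftarrow\cA(g(x,\cdot),\cB_j,w_j)$ for $1\le j\le n$, then $v\leftarrow\cA(Q_{x,y},B(0,V),v)$.
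\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} states the method. Lines~\ref{ln:test} and~\ref{ln:step} are explicit convex
problems that need no queries, and we assume that they are solved exactly, as is customary for proximal
steps. The method never tests whether $g(x,\cdot)$ is convex on $\cB_j$. A spurious point $w_j$ does no
harm, because $g(x,y)\le g(x,w)$ is a valid constraint for every $w$.

\section{Convergence Analysis}
We begin with three lemmas about one epoch. They use Assumption~\ref{a:seed} and suppose that the epoch
starts with $\bar x\in\dom\phi$ and with $y$ within distance $a/2$ of a point of $S(\bar x)$. Let $Y_0$
be the branch through that point, and write $w_0=y$.

\begin{lemma}\label{l:search}
We have $n\le\min\{k-1,m\}$, and $\dist(\cB_j,Y_0(X))\ge a$ for $j\ge1$. There are a set
$J\subseteq\{0,\dots,n\}$ containing $0$ and branches $Y_j$, $j\in J$, such that for all $x\in X$:
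\begin{itemize}
\item[(a)] for $j\in J$, the function $g(x,\cdot)$ is $\frac\mu2$-strongly convex on $\cB_j$, with
minimizer $Y_j(x)$;
\item[(b)] $S(x)\subseteq\{Y_j(x):j\in J\}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:track}
Whenever line~\ref{ln:step} is executed, $B(x,\sigma)\subseteq X$ and
\[
 \|w_j-Y_j(x)\|\le2\kappa\sigma\quad(j\in J),\qquad
 \|\widetilde\nabla f(x,y,v)-\bar\nabla f(x,Y_0(x))\|\le27M\sigma .
\]
\end{lemma}

\begin{lemma}\label{l:step}
If the algorithm moves from $x$ to $x+s$, then
\[
 S(x+s)=\{Y_0(x+s)\}\qquad\text{and}\qquad\Phi(x+s,Y_0(x+s))\le\Phi(x,Y_0(x))-\eta .
\]
If it stops at $x$, then $(x,Y_0(x))$ is $\epsilon$-stationary, with the current points $w_1,\dots,w_n$.
\end{lemma}

\subsection{Convergence Properties on Unimodal $g(x,y)$}
\begin{theorem}\label{th:uni}
Let Assumptions~\ref{a:nd}--\ref{a:start} hold. Suppose that $S(x)=\{y^*(x)\}$ with $y^*$ continuous,
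as is the case under \eqref{eq:PL}. Take $r=r_0$, $Z(\bar x,y)=\{y\}$ and
$0<\epsilon\le\min\{1,r_0^2/\gamma^2\}$. Then Algorithm~\ref{alg} stops after
\[
 O\Big(\frac{\kappa^{7/2}\Delta}\epsilon+\sqrt\kappa\log\frac{2\kappa}\epsilon\Big)
\]
queries, and its output satisfies $\|\mathcal G_\phi(x,\nabla F(x),\gamma)\|^2\le\epsilon$. The point
$x^+=\mathbb P^\gamma_\phi(x,\widetilde\nabla f(x,y,v))$ satisfies
$\dist(0,\nabla F(x^+)+\partial\phi(x^+))^2\le4\epsilon$.
\end{theorem}

\begin{remark}
The last inequality bounds the gradient mapping at $x^+$ for every step size, including the smaller one
of \cite{huang24}. Under the hypotheses of that paper, Lemma~\ref{l:pl} provides $y_1$ at a cost
independent of $\epsilon$. The leading term matches the bound of \cite{cmz,cjz} for strongly convex
lower levels and has no logarithmic factor. Unlike HJFBiO, our method has inner loops, of length
$O(\sqrt\kappa)$ per step.
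\end{remark}

\subsection{Convergence Properties on Multimodal $g(x,y)$}
The next theorem is our main upper bound.

\begin{theorem}\label{th:multi}
Let Assumptions~\ref{a:nd}--\ref{a:seed} hold, let $0<\gamma\sqrt\epsilon\le r$, and put
$\bar k=\min\{k,m+1\}$. Then Algorithm~\ref{alg} stops after
\begin{equation}\label{eq:main}
 O\bigg(\sqrt\kappa\,\Big[\frac{\bar kM\Delta}\epsilon
 +m\Big(1+\frac\Delta{r\sqrt\epsilon}\Big)\log\frac ar+\bar k\log\frac a{\gamma\sqrt\epsilon}\Big]\bigg)
\end{equation}
queries, where the hidden constant is absolute. For its output $(x,y)$ there is $y^*\in S(x)$ with
$\|y-y^*\|\le2\kappa\gamma\sqrt\epsilon$ such that $(x,y^*)$ is $\epsilon$-stationary and
$\Phi(x,y^*)\le\Phi(x_1,y_1^*)$.
\end{theorem}

\begin{remark}
The leading term is $O(\bar k\kappa^{7/2}\Delta/\epsilon)$. Suppose that $\dom\phi$ is compact and that
the sets $\{w:g(x,w)\le G(x)+1\}$ are bounded, locally uniformly in $x$. For all small enough $r$ one can
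then take $k=\max_{x\in\dom\phi}|S(x)|$. Indeed, otherwise there are $k+1$ separated points in some
$N(\bar x)$ along a sequence $r\to0$, and a convergent subsequence gives $k+1$ global minimizers at one
point of $\dom\phi$. For such problems the coefficient of $\epsilon^{-1}$ is governed by the number of
exact ties, and not by $p$ or by the number of local minimizers.
\end{remark}

\begin{remark}
A constraint qualification turns the output into an approximate KKT point. We prove in
\eqref{eq:cert} that a weighted sum of the linearized objective and constraints is at least
$-\sigma\sqrt\epsilon$ on $\|s\|\le\sigma$. Suppose that some such $s$ makes the linearized objective at
most $B_0\sigma$ and each linearized constraint at most $-\varsigma\sigma$, where $B_0,\varsigma>0$. Then
$\alpha_0\ge(\varsigma-\sqrt\epsilon)/(B_0+\varsigma)$, so the multipliers $\alpha_j/\alpha_0$ stay
bounded as $\epsilon\to0$.
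\end{remark}

\subsection{Optimality of the Complexity}
\begin{theorem}\label{th:low}
There is an absolute constant $L_0$ with the following property. Let $\mu=1$ and $L,C,\rho\ge L_0$. There
are $c_0,\epsilon_0>0$, depending only on $L,C,\rho$, such that the following holds for all $p\ge1$,
$5\le k\le m$, $\Delta\ge1$, $0<\epsilon\le\epsilon_0$ and $r\in[\gamma\sqrt\epsilon,r_0]$, provided $d$
is large enough. For every randomized algorithm that makes at most
\[
 c_0\Big(\frac{k\Delta}\epsilon+\frac{m\Delta}{r\sqrt\epsilon}\Big)
\]
queries, there is an instance satisfying Assumptions~\ref{a:nd}--\ref{a:seed}, with at most $k$
competing basins, on which the output $x$ belongs to an $\epsilon$-stationary pair with probability less
than $1/2$.
\end{theorem}

\begin{remark}
For these fixed regularity constants and $r=r_0$, Theorems~\ref{th:multi} and~\ref{th:low} show that the
query complexity is
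\[
 \Theta\big(k\Delta\epsilon^{-1}+m\Delta\epsilon^{-1/2}\big).
\]
For smaller $r$ they differ only by the factor $\log(a/r)$ in the second term. The basins of the hard
instance can be placed at any points with mutual distances at least $5$. Hence, if we know only that
$S(x)\subseteq B(0,R_y)$ with $R_y\ge25$, the complexity lies between $\Omega((R_y/5)^p\Delta/\epsilon)$
and $O((1+2R_y/a)^p\Delta/\epsilon)$.
\end{remark}

\section{Conclusions}
The $O(\epsilon^{-1})$ rate of Hessian/Jacobian-free bilevel optimization does not depend on the PL
condition. With nondegenerate global minimizers, each competing basin costs $\Theta(\epsilon^{-1})$
queries and each seed costs $\Theta(\epsilon^{-1/2})$. Our results concern query complexity from a
feasible start. We report no experiments, and we do not claim that the exponent of $\kappa$ is optimal.

\appendix
\section{Detailed Convergence Analysis}\label{app:proofs}
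We first collect three standard tools.

\begin{lemma}[\cite{at,tseng}]\label{l:agd}
Let $h$ be convex and $L$-smooth on $\cB$, with minimizer $u^*$ over $\cB$. Then \eqref{eq:agd}
satisfies $h(u_i)-h(u^*)\le2L\|u-u^*\|^2/(i+1)^2$ for $i\ge1$.
\end{lemma}
If $h$ is also $\frac\mu2$-strongly convex on $\cB$, the left side is at least
$\frac\mu4\|u_i-u^*\|^2$. Since $8/36<1/4$, we get
\begin{equation}\label{eq:half}
 \|\cA(h,\cB,u)-u^*\|\le\tfrac12\|u-u^*\|.
\end{equation}

\begin{lemma}[\cite{fgh}]\label{l:alt}
Let $\psi_0,\dots,\psi_n$ be finite convex functions on a convex set, with $\max_j\psi_j\ge\nu$ on that
set. Then some convex combination of them is at least $\nu$ on the whole set.
\end{lemma}

\begin{lemma}\label{l:prox}
Let $\psi$ be proper, closed and convex with $\psi(0)=0$, and let $\bar s$ minimize
$\psi(s)+\|s\|^2/(2\gamma)$. If $q\ge0$ and $\psi(s)\ge q-\sigma^2/\gamma$ for all $\|s\|\le\sigma$, then
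$\|\bar s\|^2+\gamma q\le\sigma^2$.
\end{lemma}
\begin{proof}
From $-\bar s/\gamma\in\partial\psi(\bar s)$ we get $\psi(\bar s)\le-\|\bar s\|^2/\gamma$. If
$\|\bar s\|>\sigma$, convexity gives
$\psi(\sigma\bar s/\|\bar s\|)\le-\sigma\|\bar s\|/\gamma<-\sigma^2/\gamma$, contrary to the hypothesis.
So the hypothesis applies at $\bar s$, and the claim follows.
\end{proof}

\subsection{Proofs of the Preliminary Lemmas}
\begin{proof}[Proof of Lemma~\ref{l:branch}]
We have $\|x-x^\circ\|\le2r\le a$. Hence $\nabla^2_{yy}g(x,\cdot)\succeq(\mu-6\rho a)I=\frac\mu2I$ on
$B(y^\circ,5a)$. The minimizer $Y(x)$ over this ball satisfies
\[
 \|Y(x)-y^\circ\|\le\tfrac2\mu\|\nabla_yg(x,y^\circ)\|\le4\kappa r\le a/5 .
\]
It is therefore interior, and it is the only critical point in the ball. Similarly,
$\frac\mu2\|Y(x)-Y(x')\|\le\|\nabla_yg(x,Y(x'))\|\le L\|x-x'\|$. This proves (a) and shows that
$x\mapsto(x,Y(x))$ is $3\kappa$-Lipschitz.

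Let $H$ and $H'$ be the matrices $\nabla^2_{yy}g$ at $(x,Y(x))$ and $(x',Y(x'))$. Since
$\|H^{-1}\|\le2/\mu$, we have $\|v_Y\|\le V$. The vector
\[
 H\big(v_Y(x)-v_Y(x')\big)=\nabla_yf(x,Y(x))-\nabla_yf(x',Y(x'))-(H-H')v_Y(x')
\]
has norm at most $3\kappa\Lambda\|x-x'\|$, which proves (b). By the implicit function theorem, the
gradient in (c) is $\nabla_xf-\nabla^2_{xy}g\,v_Y$. Its Lipschitz constant is at most
$3\kappa(L+\rho V)+6L\kappa\Lambda/\mu\le9M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pl}]
Let $S=\{y^*\}$ be continuous, and let $Y$ be the branch through $(\bar x,y^*(\bar x))$. The set
$\{x\in X:y^*(x)=Y(x)\}$ is closed. It is also open in $X$, because $Y(x)$ is the only critical point in
$B(y^*(\bar x),5a)$ and is interior. So $y^*=Y$ on $X$, and $\|y-y^*(x)\|\le a/2+a/10\le a$.

Now assume \eqref{eq:PL}. Gradient descent with step $1/L$ contracts $g-G$ by the factor $1-1/\kappa$,
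and $g(x,y)-G(x)\ge\frac\mu2\dist(y,S(x))^2$ \cite{karimi}. This gives the cost of finding $y_1$. The
step lengths decay geometrically, so every trajectory converges to a point of $S(x)$. By
Lemma~\ref{l:branch}, the gradient step is a contraction near each such point. The basins of attraction
are thus open and partition the connected space $\R^p$, so there is only one. Every critical point is a
global minimizer, so $y^*$ agrees locally with a branch and is continuous. Finally, $N(\bar x)$ lies
within distance $2\kappa r+\sqrt{2\theta/\mu}\le7\kappa r<a/2$ of $y^*(\bar x)$. Hence $k=1$ is valid.
\end{proof}

\subsection{Convergence Analysis of the BTBiO Algorithm}
\begin{proof}[Proof of Lemma~\ref{l:search}]
By Lemma~\ref{l:branch}, $Y_0(X)\subseteq\cB_0\subseteq B(Y_0(\bar x),5a)$. This gives (a) for $j=0$. In
the rest of the proof, $y$ denotes its value after line~\ref{ln:inc}. By \eqref{eq:half},
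$\|y-Y_0(\bar x)\|\le\sigma\le r$. Thus $y\in N(\bar x)$ and $Y_0(X)\subseteq B(y,a/5)$. As
$\|c_j-y\|>4a$, we get $\dist(\cB_j,Y_0(X))\ge a$.

\emph{Every global minimizer is detected.} Put $\theta_0=\kappa Lr^2=\theta/10$. Smoothness gives
\begin{equation}\label{eq:lin}
 |g(x,w)-l_w(x)|\le\theta_0/2\qquad(x\in X,\ w\in Z').
\end{equation}
Fix $x^\circ\in X$ and $y^\circ\in S(x^\circ)$, with branch $Y$. Take a seed $z$ with
$\|z-y^\circ\|\le a$. Then $Y(\bar x)\in B(z,2a)\subseteq B(y^\circ,5a)$. By \eqref{eq:half}, the
corresponding point $z'\in Z'$ satisfies $\|z'-Y(\bar x)\|\le r$, and so $\|z'-y^\circ\|\le a/5$. Since
$\nabla_yg(\bar x,Y(\bar x))=0$, strong convexity gives
\[
 g(x^\circ,z')-G(x^\circ)\le\|\nabla_yg(x^\circ,z')\|^2/\mu\le(2Lr)^2/\mu=4\theta_0 .
\]
Let $\underline l=\min_{w\in Z'}l_w$. With \eqref{eq:lin} we obtain
\begin{equation}\label{eq:env}
 G(x^\circ)-\tfrac12\theta_0\le\underline l(x^\circ)\le l_{z'}(x^\circ)\le G(x^\circ)+\tfrac92\theta_0 .
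\end{equation}
Hence $z'$ passes the second test in line~\ref{ln:test}. There are two cases.
\begin{itemize}
\item If $\|z'-y\|\le4a$, then $Y_0(x^\circ)$ is a critical point in $B(y^\circ,5a)$. So
$y^\circ=Y_0(x^\circ)$.
\item Otherwise, maximality gives $j\ge1$ with $\|z'-c_j\|\le a$. Then
$Y(X)\subseteq\cB_j\subseteq B(y^\circ,5a)$. We put $j$ in $J$ and set $Y_j=Y$. This is unambiguous,
since $Y(x)$ is the unique minimizer of $g(x,\cdot)$ on $\cB_j$.
\end{itemize}
This proves (a) and (b).

\emph{Few points are kept.} Each $c_j$ satisfies $l_{c_j}(x)\le\underline l(x)+5\theta_0$ at some
$x\in X$. By \eqref{eq:lin}, and by \eqref{eq:env} with $x^\circ=x$, we get
$g(x,c_j)\le G(x)+10\theta_0$. So $y,c_1,\dots,c_n$ lie in $N(\bar x)$, and their pairwise distances
exceed $a$. Thus $n+1\le k$. Clearly $n\le m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:track}]
At most $K-1$ steps of the epoch precede line~\ref{ln:step}, so $B(x,\sigma)\subseteq X$. For $j\in J$,
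the error $\|w_j-Y_j(x)\|$ is initially at most $\sigma$, by \eqref{eq:half}. A step moves $Y_j(x)$ by
at most $2\kappa\sigma$, and the next call to $\cA$ halves the error. The first bound follows by
induction.

Write $v_*=v_{Y_0}(x)$ and $b=6\kappa\Lambda\sigma/\mu$. For $\|v\|\le V$, the point $y+\delta v$ is
within distance $3\kappa\sigma\le a$ of $Y_0(x)$. Hence $Q_{x,y}$ is $\frac\mu2$-strongly convex and
$L$-smooth on $B(0,V)$. Comparing
\[
 \nabla Q_{x,y}(v_*)=\int_0^1\nabla^2_{yy}g(x,y+t\delta v_*)\,v_*\,dt-\nabla_yf(x,y)
\]
with the equation that defines $v_*$ gives
$\|\nabla Q_{x,y}(v_*)\|\le3\kappa\sigma\rho V+2\kappa\sigma L\le3\kappa\Lambda\sigma$. So the minimizer
$v_Q$ of $Q_{x,y}$ on $B(0,V)$ satisfies $\|v_Q-v_*\|\le b$.

We claim that $\|v-v_*\|\le4b$. Initially, $\|v-v_Q\|\le V\sigma/(2a)=6\rho V\sigma/\mu\le b$. A step
moves $v_*$ by at most $b$, so the old $v$ is within $6b$ of the new $v_Q$. After the call to $\cA$, it
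is within $3b$ of $v_Q$ and within $4b$ of $v_*$. This proves the claim. Finally,
$\widetilde\nabla f(x,y,v)=\nabla_xf(x,y)-\int_0^1\nabla^2_{xy}g(x,y+t\delta v)\,v\,dt$. Its error is at
most
\[
 2\kappa\sigma L+3\kappa\sigma\rho V+4Lb\le3\kappa\Lambda\sigma+24\kappa^2\Lambda\sigma\le27M\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:step}]
\emph{Accepted steps.} Here $\psi_j(s)\le-2\eta$ for all $j$. In particular $x+s\in\dom\phi$. By
Lemmas~\ref{l:branch}(c) and~\ref{l:track},
\[
 \Phi(x+s,Y_0(x+s))-\Phi(x,Y_0(x))\le\psi_0(s)+27M\sigma^2+\tfrac92M\sigma^2\le-\eta .
\]
For $j\in J$, the point $w_j$ is within $4\kappa\sigma$ of the critical point $Y_j(x+s)$. Therefore
\[
 \big|g(x,w_j)+\langle\nabla_xg(x,w_j),s\rangle-g(x+s,Y_j(x+s))\big|
 \le\tfrac L2\sigma^2+\tfrac L2(4\kappa\sigma)^2\le9M\sigma^2 .
\]
For $j\in J\setminus\{0\}$ this yields
\[
 g(x+s,Y_0(x+s))-g(x+s,Y_j(x+s))\le\psi_j(s)+18M\sigma^2<0 .
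\]
Lemma~\ref{l:search}(b) now gives $S(x+s)=\{Y_0(x+s)\}$.

\emph{Termination.} By the first part, $y^*:=Y_0(x)$ belongs to $S(x)$. Apply Lemma~\ref{l:alt} on
$\{s:\|s\|\le\sigma,\ x+s\in\dom\phi\}$. It gives weights with $\sum_j\alpha_j\psi_j\ge\nu>-2\eta$ on
this set. The function $\psi_0$ is bounded below there. So we can shift a small amount of weight to the
index $0$ and obtain $\alpha_0>0$ and $\sum_j\alpha_j\psi_j\ge-2\eta$.

Replacing $\widetilde\nabla f$ by $\bar\nabla f(x,y^*)$ changes $\psi_0$ by at most $27M\sigma^2$. For
$j\ge1$, replacing $y$ by $y^*$ changes $\psi_j$ by at most
$2\kappa^2L\sigma^2+2\kappa L\sigma^2\le4M\sigma^2$. Both errors are at most $\eta$. Let $D$ be as in
Definition~\ref{def:stat} for $(x,y^*)$, and let $q=\sum_{j\ge1}\alpha_j(g(x,w_j)-G(x))\ge0$. Then
\begin{equation}\label{eq:cert}
 \langle D,s\rangle+\alpha_0\big(\phi(x+s)-\phi(x)\big)-q\ \ge\ -3\eta=-\sigma^2/\gamma
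 \qquad\text{for all }\|s\|\le\sigma .
\end{equation}
Lemma~\ref{l:prox} gives
$\gamma^2\|\mathcal G_{\alpha_0\phi}(x,D,\gamma)\|^2+\gamma q\le\sigma^2=\gamma^2\epsilon$, which is
\eqref{eq:stat}. Lemma~\ref{l:search} gives $\|w_j-y^*\|\ge a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
The first epoch meets the hypothesis of Lemmas~\ref{l:search}--\ref{l:step} by
Assumption~\ref{a:start}. A completed epoch ends with $x\in\dom\phi$ and $S(x)=\{Y_0(x)\}$. The induction
in the proof of Lemma~\ref{l:track} also gives $\|y-Y_0(x)\|\le2\kappa\sigma\le a/2$ at that time. So
every epoch meets the hypothesis.

By Lemma~\ref{l:step}, the pairs $(x,Y_0(x))$ are feasible and each step lowers $\Phi$ by at least
$\eta$. There are thus at most $T=\Delta/\eta=288M\Delta/\epsilon$ steps, and the output has the stated
properties. The number of completed epochs is at most $T/K\le2T\sigma/r=6\Delta/(r\sqrt\epsilon)$.

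A step costs $O((n+1)\sqrt\kappa)$ queries, and the start of an epoch costs
$O(\sqrt\kappa\,[(n+1)n_1+mn_2])$. We have $n+1\le\bar k\le2m$ and $n_1\le n_2+2K$. So a completed epoch
costs $O(\sqrt\kappa\,[\bar kK+mn_2])$ in total. Adding the last epoch gives
\[
 O\big(\sqrt\kappa\,[\bar kT+mn_2(1+T/K)+\bar kn_1]\big),
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uni}]
By Lemma~\ref{l:pl}, $m=1$. The only point of $Z'$ lies in $B(y,2a)$ and is discarded, so $n=0$ in every
epoch. The preceding proof therefore applies with $\bar k$ replaced by $1$, and \eqref{eq:stat} holds
with $\alpha_0=1$. Substituting $M=O(\kappa^3)$, $1/r_0=O(\kappa^2)$, $a/r_0=20\kappa$ and
$\epsilon\le1$ in \eqref{eq:main} gives the query bound.

At termination, Lemma~\ref{l:prox} with $\psi=\psi_0$ and $q=0$ gives $\|x^+-x\|\le\sigma$. We have
$(x-x^+)/\gamma-\widetilde\nabla f(x,y,v)\in\partial\phi(x^+)$. Lemmas~\ref{l:branch}(c)
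and~\ref{l:track} then give
$\dist(0,\nabla F(x^+)+\partial\phi(x^+))\le\sigma/\gamma+36M\sigma\le2\sqrt\epsilon$.
\end{proof}

\subsection{Proof of the Lower Bound}
We take a hard chain function and hide each of its links in one of $n$ basins, chosen at random. The
leader can pay a subsidy $z_j$ to make basin $j$ optimal. The subsidies ensure that stationarity in
\emph{any} basin requires finishing the chain. In this subsection, $c$ denotes absolute constants that
may change from line to line.

\paragraph{The chain.}
Let $\Psi(s)=0$ for $s\le\frac12$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let
$\Xi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$. For $\xi\in\R^T$, with $\xi_0=1$, put
\[
 H_t(\xi)=\Psi(-\xi_{t-1})\Xi(-\xi_t)-\Psi(\xi_{t-1})\Xi(\xi_t),\qquad U=\sum_{t=1}^TH_t .
\]
Then $|H_t|\le12$, the first two derivatives of $H_t$ are bounded by $c$, and $H_t=0$ when
$|\xi_{t-1}|\le\frac12$.

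\begin{lemma}[{\cite[Lemmas 2 and 3]{cdhs}}]\label{l:chain}
We have $U(0)-\inf U\le12T$, $\|\nabla U\|\le23\sqrt T$ and $\|\nabla^2U\|\le c$. If $|\xi_T|<1$, there
is $t$ with $|\xi_t|<1$ and $|\partial_tU(\xi)|>1$.
\end{lemma}

Fix a nondecreasing $C^\infty$ function $\Gamma$ equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$. Fix $\omega\in(0,\frac1{24}]$ and labels $j_1,\dots,j_T\in\{2,\dots,n\}$. Define
\begin{gather*}
 P_t=\Gamma(4|\xi_{t-1}|-1)\,\Gamma\Big(1-\sum_{i\ge t}\Gamma(8|\xi_i|-1)^2\Big),\qquad
 \lambda_t=\Gamma(3P_t-2)(12+H_t),\\
 b_1=1,\qquad b_j=\sum_{t:\,j_t=j}\big[(1-\omega)\Gamma(3P_t)+\omega\Gamma(3P_t-1)+\omega\lambda_t\big]\quad(j\ge2),\\
 \bar b=1+\omega\sum_t\lambda_t,\qquad E_j=\bar b-b_j,\qquad W=\omega U-\bar b .
\end{gather*}

\begin{lemma}\label{l:gates}
\begin{itemize}
\item[(a)] We have $0\le b_j\le\bar b\le2$ and $\max_jb_j=\bar b$. At each $\xi$, at most two of the
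$b_j$ are nonzero. The gradients and Hessians of $b_j$ and $\bar b$ are bounded by $c$.
\item[(b)] If $E_j(\xi)<\omega$, then $\|\nabla E_j(\xi)\|\le c\sqrt{\omega E_j(\xi)}$.
\item[(c)] On $\mathcal O_t=\{\xi:|\xi_i|<\frac18\text{ for all }i\ge t\}$, the summands of the $b_j$ with
index greater than $t$ vanish. There, $W$ and all $b_j$ with $j\ne j_t$ depend only on
$\xi_1,\dots,\xi_{t-1}$, and $b_{j_t}$ depends only on $\xi_1,\dots,\xi_t$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $P_t>0$, then $|\xi_{t-1}|>\frac14$ and $|\xi_i|<\frac14$ for all $i\ge t$. So at most one $P_t$
is positive. Since $\Gamma$ is flat on $(-\infty,0]$, the other indices contribute neither values nor
derivatives. The sum $\Sigma$ inside $P_t$ has a bounded diagonal Hessian and satisfies
$\|\nabla\Sigma\|^2\le c\Sigma$, and only the region $\Sigma\le1$ matters. This gives the derivative
bounds. The value bounds follow from $0\le\lambda_t\le24$. If some $\lambda_t>0$, then $P_t>\frac23$ and
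$b_{j_t}=\bar b$. Otherwise $b_1=\bar b$.

(b) Write $E_j=(1-\omega)A_j+\omega B_j$, where $A_1=0$, $B_1=\sum_t\lambda_t$ and, for $j\ge2$,
\[
 A_j=1-\sum_{t:\,j_t=j}\Gamma(3P_t),\qquad
 B_j=1-\sum_{t:\,j_t=j}\Gamma(3P_t-1)+\sum_{t:\,j_t\ne j}\lambda_t .
\]
These functions are nonnegative and have Hessians bounded by $c$. Hence $\|\nabla A_j\|^2\le cA_j$ and
$\|\nabla B_j\|^2\le cB_j$. If $A_j>0$, then $B_j\ge1$ and $E_j\ge\omega$. So $E_j<\omega$ implies $A_j=0$
and $\|\nabla E_j\|\le c\omega\sqrt{B_j}=c\sqrt{\omega E_j}$.

(c) On $\mathcal O_t$ we have $P_s=H_s=0$ for $s>t$. The functions $P_s$ with $s\le t$ and $H_s$ with
$s<t$ depend only on $\xi_1,\dots,\xi_{t-1}$. Also $P_t=\Gamma(4|\xi_{t-1}|-1)$, which equals $1$
whenever $H_t\ne0$. Hence $\lambda_t-H_t=12\Gamma(3P_t-2)$, and $\xi_t$ cancels from $W$.
\end{proof}

\paragraph{The instances.}
Let $C_1$ be a large absolute constant, fixed in Lemma~\ref{l:nostat}. For a scale
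$\ell\in[24C_1\sqrt\epsilon,\frac15]$, set
\[
 \tau=\frac{\sqrt\epsilon}\ell,\qquad\omega=C_1\tau,\qquad
 T=\Big\lfloor\frac\Delta{24C_1\ell\sqrt\epsilon}\Big\rfloor,\qquad R=100\sqrt T .
\]
For small $\epsilon_0$ we have $T\ge1$. Write $x=\ell(u,z)$ with $u\in\R^{d-n}$ and $z\in\R^n$. Let
$\mathbf O$ be a matrix with orthonormal columns $o_1,\dots,o_T\in\R^{d-n}$, and put
\[
 \pi(u)=\Gamma(2-\|u\|/R)\,u,\qquad\xi=\mathbf O^\top\pi(u),\qquad
 h_j(x)=\ell^2\big(b_j(\xi)+z_j\Gamma(4-|z_j|)\big).
\]
Take points $\bar y_1,\dots,\bar y_n\in\R^p$ with mutual distances at least $5$, and let
$\chi_j(y)=\Gamma(2-\|y-\bar y_j\|)$. With $\mathcal Z=\{z\ge0:\sum_jz_j\le3\}$, define
\begin{align*}
 g(x,y)&=1+\sum_j\chi_j(y)\big(\|y-\bar y_j\|^2-1-h_j(x)\big),\\
 f(x,y)&=\ell^2\Big(W(\xi)+\sum_j\chi_j(y)b_j(\xi)\Big),\\
 \phi(x)&=\ell^2\sum_jz_j\ \text{ if }\|u\|\le R\text{ and }z\in\mathcal Z,\qquad\phi(x)=+\infty\ \text{ otherwise}.
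\end{align*}
The seeds are the points $\bar y_j$. The start is $u=0$, $z=2e_1$, $y_1=\bar y_1$.

\begin{lemma}\label{l:valid}
For $L_0$ large enough, these instances satisfy Assumptions~\ref{a:nd}--\ref{a:seed} with $n$ seeds and
at most $n$ competing basins. If $\ell\ge10Lr$, they have at most $5$ competing basins.
\end{lemma}
\begin{proof}
We have $\|\pi\|\le2R$, $\|\nabla\pi\|\le c$ and $\|\nabla^2\pi\|\le c/R$. Since
$\|\nabla W\|\le c\sqrt T$, the Hessian of $x\mapsto\ell^2W(\xi)$ is bounded by $c$. Also
$|h_j|\le6\ell^2\le\frac14$, $\|\nabla h_j\|\le c\ell$ and $\|\nabla^2h_j\|\le c$, and the same bounds
hold for $\ell^2b_j(\xi)$. The $\chi_j$ have disjoint supports. Assumptions~\ref{a:sm} and~\ref{a:hess}
involve at most two derivatives in $x$, so they hold with absolute constants.

On $B(\bar y_j,1)$ we have $g=\|y-\bar y_j\|^2-h_j(x)$, and outside these balls $g\ge\frac34$. Thus
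$S(x)$ consists of the $\bar y_j$ for which $h_j(x)$ is maximal, and the Hessian there is $2I$. Outside
the unit balls, $g-G\ge\frac12$.

At a feasible pair $(x,\bar y_i)$ we have
\begin{equation}\label{eq:feas}
 b_i+z_i=\max_j(b_j+z_j)\ge\bar b .
\end{equation}
So $\Phi=\ell^2(\omega U-\bar b+b_i+\sum_jz_j)\ge\ell^2\omega\inf U$. The start is feasible and has
$\Phi\le\ell^2(\omega U(0)+2)$. The gap is therefore at most $12\ell^2\omega T+2\ell^2\le\Delta$.

Since $\mu=1$, we have $\theta=10L^2r^2\le a^2/40$. Hence $N(\bar x)$ lies in the union of the balls
$B(\bar y_j,\sqrt\theta)$, each of diameter less than $a$. This gives the bound $n$. Now let
$\ell\ge10Lr$ and $\bar x\in\dom\phi$. If the $j$th ball meets $N(\bar x)$, then
\[
 h_j(\bar x)\ge h_1(\bar x)-\theta-c\ell r\ge\tfrac45\ell^2
\]
for $L_0$ large. So $b_j+z_j\ge\frac45$ at $\bar x$. At most two indices have $b_j\ne0$, and at most three
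have $z_j\ge\frac45$.
\end{proof}

\begin{lemma}\label{l:nostat}
If $C_1$ is large enough and $\epsilon_0$ is small enough, then every $\epsilon$-stationary pair has
$|\xi_T|\ge1$.
\end{lemma}
\begin{proof}
Let $(x,\bar y_i)$ be $\epsilon$-stationary. Note that $\tau\le1/(24C_1)$ is small and $\gamma\le1$. For
$j\ne i$, let $\beta_j$ be the total weight in \eqref{eq:stat} of the points lying in $B(\bar y_j,1)$,
and put $\beta=\sum_{j\ne i}\beta_j$. Every remaining point has $g-G\ge a^2$, so these points have total
weight $\beta'\le\epsilon/a^2$. Since $\tau\ge5\sqrt\epsilon$, for small $\epsilon_0$ both $\beta'$ and
the norm of their contribution to $D/\ell$ are at most $\tau$. The complementarity term gives
\begin{equation}\label{eq:comp}
 \sum_{j\ne i}\beta_j\,\mathrm{gap}_j\le\tau^2,\qquad\mathrm{gap}_j:=b_i+z_i-b_j-z_j\ge0 .
\end{equation}

Let $\ell(u^+,z^+)=\mathbb P^\gamma_{\alpha_0\phi}(x,D)$. By \eqref{eq:stat},
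$\|(u^+,z^+)-(u,z)\|\le\tau$. We have $\nabla_yf(x,\bar y_i)=0$ and
$f(x,\bar y_i)=\ell^2(\omega U-E_i)$. On $\dom\phi$, the cutoffs in $\pi$ and $h_j$ are inactive. Put
$q_i=\alpha_0-\beta$ and $q_j=\alpha_0+\beta_j$ for $j\ne i$. The optimality condition of the proximal
step, divided by $\ell$, gives
\begin{gather}
 \Big\|\mathbf O\Big(\alpha_0\omega\nabla U-q_i\nabla E_i-\sum_{j\ne i}\beta_j\nabla E_j\Big)+\nu u^+\Big\|\le2\tau,\label{eq:u}\\
 \langle q,e\rangle\ge-2\tau\|e\|\quad\text{for every feasible direction $e$ of $\mathcal Z$ at }z^+.\label{eq:z}
\end{gather}
Here the gradients are taken at $\xi$, we have $\nu\ge0$, and $\nu=0$ unless $\|u^+\|=R$.

\emph{The weight $\alpha_0$ is large.} Suppose that $z^+=3e_i$. Then $\mathrm{gap}_j\ge1-2\tau\ge\frac12$
for $j\ne i$, so $\beta\le2\tau^2$ and $q_i=1-\beta'-2\beta>2\tau$. This contradicts \eqref{eq:z} with
$e=-e_i$. Hence $e_i$ or some $e_i-e_j$ is a feasible direction, and \eqref{eq:z} gives $q_i\ge-3\tau$.
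Therefore $\alpha_0=(1-\beta'+q_i)/2\ge\frac13$.

\emph{The terms $\nabla E_j$ are small.} For $j\ne i$ we have $q_j\ge\frac13$, so \eqref{eq:z} forces
$z_j^+=0$ and hence $z_j\le\tau$. By \eqref{eq:feas}, $\mathrm{gap}_j\ge E_j-\tau$. By \eqref{eq:comp},
the indices with $E_j>2\tau$ have total weight at most $\tau$. For the other indices,
Lemma~\ref{l:gates}(b) gives $\|\nabla E_j\|\le c\sqrt{\omega\tau}$. Thus
$\|\sum_{j\ne i}\beta_j\nabla E_j\|\le c\sqrt{\omega\tau}$.

If $z_i^+>0$, then \eqref{eq:z} gives $q_i\le2\tau$, so $|q_i|\le3\tau$. If $z_i^+=0$, then
$E_i\le z_i\le\tau$ by \eqref{eq:feas}. In both cases $\|q_i\nabla E_i\|\le c\sqrt{\omega\tau}$.

\emph{Conclusion.} Divide \eqref{eq:u} by $\alpha_0\omega$ and put $\nu'=\nu/(\alpha_0\omega)$. For $C_1$
large enough,
\[
 \|\mathbf O\nabla U+\nu'u^+\|\le c/\sqrt{C_1}\le\tfrac14 .
\]
It follows that $\nu'\le(23\sqrt T+\frac14)/R\le\frac14$. Suppose that $|\xi_T|<1$, and take $t$ from
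Lemma~\ref{l:chain}. Then $|\langle o_t,u^+\rangle|\le1+\tau\le2$. So the component of
$\mathbf O\nabla U+\nu'u^+$ along $o_t$ exceeds $\frac12$ in absolute value, a contradiction.
\end{proof}

\begin{lemma}\label{l:info}
Let $\mathbf O$ and the labels be independent and uniformly distributed, and let $d$ be large enough. An
algorithm that makes at most $N_q=T(n-1)/16$ queries outputs a point with $|\xi_T|\ge1$ with probability
at most $3/8$.
\end{lemma}
\begin{proof}
The start, the seeds and $\phi$ do not depend on $\mathbf O$ or on the labels. Fix the internal
randomness of the algorithm, and run it against a simulated oracle with phases $t=1,\dots,T$. A query in
phase $t$ is a \emph{hit} if $\|y-\bar y_{j_t}\|\le2$, and a \emph{miss} otherwise.
\begin{itemize}
\item A miss is answered after setting $o_s=0$ and deleting the $s$th summand from the $b_j$, for all
$s\ge t$.
\item A hit is answered after doing the same for all $s>t$, and it ends the phase.
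\end{itemize}
After phase $T$, the true oracle is used.

For each $i$, the queries made in phases $1,\dots,i$, and the output if it is made in one of them, are
determined by the labels and $o_1,\dots,o_{i-1}$. Given these, $o_i$ is uniform on the unit sphere of a
subspace of dimension at least $d-n-T$. Recall that $\|\pi\|\le2R$. By concentration on the sphere and a
union bound, the probability that $|\langle o_i,\pi(u)\rangle|\ge\frac18$ for some $i$ and some such
point is at most
\[
 2T(N_q+1)\exp\Big(-\frac{d-n-T}{512R^2}\Big)\le\frac18
\]
for large $d$. Outside this event, every point of phase $t$ has $\xi\in\mathcal O_t$. This set is open, so
Lemma~\ref{l:gates}(c) shows that the simulated values and gradients are the true ones. The two runs then
coincide, and an output made before phase $T$ ends has $|\xi_T|<\frac18$.

Now condition on $\mathbf O$ and $j_1,\dots,j_{t-1}$. The answers to misses in phase $t$ do not depend on
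$j_t$, and each query can hit at most one label. So phase $t$ ends within $(n-1)/8$ queries with
probability at most $\frac18$. By Markov's inequality, with probability at least $\frac34$ fewer than
$T/2$ phases end that quickly. In that case, completing all phases takes more than $N_q$ queries. The two
exceptional events have total probability at most $\frac38$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
By Lemmas~\ref{l:nostat} and~\ref{l:info}, success with probability $\frac12$ on all instances with
parameters $(n,\ell)$ requires more than $T(n-1)/16=\Omega(n\Delta/(\ell\sqrt\epsilon))$ queries. We make
two choices.
\begin{itemize}
\item Take $n=k$ and $\ell=24C_1\sqrt\epsilon$. This gives $\Omega(k\Delta/\epsilon)$.
\item Take $n=m$ and $\ell=\max\{24C_1\sqrt\epsilon,10Lr\}$. Since
$\ell\le\max\{24C_1/\gamma,10L\}\,r$, this gives $\Omega(m\Delta/(r\sqrt\epsilon))$.
\end{itemize}
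Both choices have $\ell\le\frac15$ for small $\epsilon_0$, because $10Lr\le a/2$. By
Lemma~\ref{l:valid}, both have at most $m$ seeds and at most $k$ competing basins. The larger of the two
bounds is at least half of their sum.
\end{proof}

\section{Related Works}\label{app:rel}
\paragraph{The results of \cite{huang24}.}
Theorem 4.4 of that paper needs a lower-level step $\lambda=O(\kappa^{-4})$ and an upper-level step of
order $\lambda\kappa^{-4}$. This gives the entry in Table~\ref{tab}. We compare with its statement and do
not use its proof, in which the estimate $1+4/(\mu\tau)\le5/3$ conflicts with the condition
$\mu\tau\le1/6$ on its step size $\tau$.

Its multimodal result, Theorem 4.10, assumes that gradient descent on $g(x,\cdot)$ converges from
\emph{every} point to a point with positive definite Hessian. The connectedness argument in the proof of
Lemma~\ref{l:pl} then leaves a single basin, and the local PL condition becomes \eqref{eq:PL}. So
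Theorem~\ref{th:uni} covers the settings of both results.

\paragraph{Other nonconvex lower levels.}
The methods of \cite{cxz,shi} allow non-isolated minimizers, which we do not, but their PL condition on
the penalty function makes the hyper-objective smooth. Bolte et al.\ \cite{bolte} assume that all
critical points are nondegenerate, and they study the relaxation in which $y$ is only a local minimizer.
Jiang et al.\ \cite{jiangc} replace the global minimizer by the output of a lower-level algorithm. The
approach of \cite{jiangd} discretizes a low-dimensional lower level to approximate its value function,
whereas our seeds only locate basins and their number does not depend on $\epsilon$. Yang, Jiang and Yue
\cite{yjy} bound the number of outer iterations for locally Lipschitz hyper-objectives, using global
lower-level solves at each iteration. We are not aware of an earlier bound of the form \eqref{eq:main},
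or of a matching lower bound.

\paragraph{Origin of the techniques.}
Local reduction to finitely many branches, and the associated optimality conditions, are classical
\cite{mirrlees,hk}; see also \cite{yz,js}. Line~\ref{ln:step} is a trust-region form of the method of
centers \cite{pp}. The auxiliary vector $v$ and its finite-difference update follow
\cite{dagreou,yxj,huang24}, and the treatment of a difference quotient on a ball as an exact surrogate
appears in \cite{ying}. Inner acceleration gives the exponent $7/2$ for strongly convex lower levels in
\cite{cjz}. Our lower bound uses the chain and the random rotation of \cite{cdhs}, a smooth progress
indicator in the style of \cite{arjevani}, and the idea of \cite{cjjs} of assigning links to random
components of a maximum. The new ingredients are the screening of basins once per epoch, the
preservation of exact lower-level optimality from inexact first-order information, and the subsidy
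construction that makes both terms of the complexity necessary.

\end{document}
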